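# Decoherence exponents of GKP qubits protected by dissipation under arbitrary polynomial noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fixed number of square Gottesman-Kitaev-Preskill (GKP) qubits, each stabilized by four modular dissipators and exposed to a noise Lindbladian that is polynomial in the quadratures. In the regime where the protection is strong but the noise dominates the intrinsic errors of the dissipators, we prove matching upper and lower bounds on the exponent of the logical error rate. This exponent is the value of a classical optimal control problem, which couples the modular quadratures to the envelope of the grid state. For noise strength $\kappa$ and photon number $\bar N$, it is proportional to $\kappa^{-2}\bar N^{-3}$ for photon loss and detuning, to $\kappa^{-1/2}\bar N^{-1}$ for dephasing, and to $\kappa^{-2/3}\bar N^{-5/3}$ for the Kerr effect. Mean-field arguments overestimate the last two by unbounded factors. For noise of degree $d\ge2$ and $\kappa\to0$, the error of the finite-energy code states over a time $1/\kappa$, optimized over $\bar N$, is $\exp(-\Theta(\kappa^{-1/d}))$.

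## Introduction

Bosonic codes store a logical qubit in a single oscillator, with the aim of lowering error rates before any outer code is applied. The GKP code [1] uses periodic grid states, and has been stabilized experimentally by repeated interactions with an ancilla [2]. It can also be stabilized in continuous time by engineered dissipation [3, 4]. A version with four dissipators, designed for superconducting circuits, was proposed in [5]. The value of such a scheme depends on how fast the logical error rate falls as the noise is reduced.

In [6], Sellem, Robin, Campagne-Ibarcq and Rouchon answered this question for quadrature noise. They showed that periodic observables obey a closed diffusion equation on a torus, and obtained the rate from the spectrum of a Witten Laplacian. Photon loss, detuning, dephasing and the Kerr effect do not preserve periodic observables. They were studied numerically in [5, 6], and the last two were interpreted by replacing a factor of the photon number by its mean. The recent paper [7] still describes the rate under photon loss by an empirical formula of the quadrature-noise type. To our knowledge, no error exponent has been published with proof for any of these four processes in this model.

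Related results concern other models. Arrhenius laws for the GKP Hamiltonian coupled to a thermal bath are derived in [8, 9], and noise channels followed by ideal decoding are analyzed in [10]. For cat qubits, switching exponents are computed by path integrals in [11], and an exponential upper bound under photon loss is proved in [12].

Here we determine the exponent for every polynomial noise on any fixed number of square GKP qubits, when the protection is strong and the noise is the dominant source of errors. The method is to add the *envelope* of the grid state to the torus of [6]. Polynomial noise can grow with the distance to the origin of phase space. A logical error then occurs during a rare excursion of the envelope, far beyond the mean photon number.

We follow both variables with a Gaussian joint measurement of the Arthurs–Kelly type [13]. Known comparisons between Lindblad and Fokker–Planck equations [14, 15] have additive errors, which are too large for exponentially rare events. We prove a comparison with a small *relative* error. The variational formula is then that of Freidlin and Wentzell [16]. Since the measured variables are not a Markov process, we derive it using only test functions, in the spirit of [17].

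Sec. 1 defines the model. Sec. 2 states the reduction to a classical diffusion. Sec. 3 gives the error exponents and the optimal photon number, and Sec. 4 lists what remains open. The proofs are in the appendices.

## 1. Lindblad master equation

Fix a number $n$ of modes. Write $\mathbf r=(\mathbf q_1,\dots,\mathbf q_n,\mathbf p_1,\dots,\mathbf p_n)$, with $[\mathbf r_j,\mathbf r_k]=i\Omega_{jk}$. Let $\mathbf P=\Omega\mathbf r=(\mathbf p,-\mathbf q)$, so that $[\mathbf r_j,\mathbf P_k]=i\delta_{jk}$ and $[\mathbf P_j,\mathbf P_k]=i\Omega_{jk}$. For $\epsilon>0$ set
$$
\eta=2\sqrt\pi,\qquad \mathcal A=e^{-\epsilon\eta/2},\qquad \bar N=\frac{\eta}{2\epsilon},\qquad
\mathbf L_{j,\pm}=\mathcal A\,e^{\pm i\eta\mathbf r_j}(1\mp\epsilon\mathbf P_j)-1 .
$$
These are the four Lindblad operators of [5, 6] on each mode. With $\mathcal D[\mathbf L]\rho=\mathbf L\rho\mathbf L^\dagger-\frac12\{\mathbf L^\dagger\mathbf L,\rho\}$, we study
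$$
\frac{d\rho}{dt}=\mathcal L(\rho)=\sum_{j=1}^{2n}\sum_\pm\mathcal D[\mathbf L_{j,\pm}]\rho+\kappa\,\mathcal L_{\rm noise}(\rho),\qquad
\mathcal L_{\rm noise}=-i[\mathbf H,\cdot\,]+\sum_a\mathcal D[\mathbf J_a]. \tag{1}
$$

**Noise.** The Hermitian operator $\mathbf H$ and the finitely many $\mathbf J_a$ are fixed polynomials in $\mathbf P$. They may couple different modes. We assume $\kappa>0$ and
$$d=\max(\deg\mathbf H,\ 2\max_a\deg\mathbf J_a)\ge2 .$$
Let $H(y)$ and $J_a(y)$, $y\in\mathbb R^{2n}$, be the homogeneous parts of degrees $d$ and $d/2$, taken to be zero if there are none. Define
$$
b(y)=\nabla H(y)-\sum_a\operatorname{Im}\big(\overline{J_a(y)}\,\nabla J_a(y)\big).
$$
The noise is of *drift type* if $b\not\equiv0$, and of *diffusive type* otherwise. In the second case some $J_a$ is nonzero.

**Solutions.** The formal adjoint $\mathcal L^*$ preserves the operators with Schwartz kernel. A *solution* of (1) is a family $\rho_t\ge0$ with $\operatorname{Tr}\rho_t\le1$ such that, for every operator $\mathbf O$ with Schwartz kernel,
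$$\operatorname{Tr}(\mathbf O\rho_t)=\operatorname{Tr}(\mathbf O\rho_0)+\int_0^t\operatorname{Tr}(\mathcal L^*(\mathbf O)\rho_{t'})\,dt' .$$

Solutions exist for every initial state. Indeed, compress all operators in (1) to at most $k$ photons. Then $\mathcal L_k^*(\mathbf O)\to\mathcal L^*(\mathbf O)$ in norm, so the Arzelà–Ascoli theorem gives a weak-$*$ limit of the truncated evolutions that is a solution. Our results hold for every solution, so we need neither uniqueness nor conservation of the trace.

**Code states.** As in [6], the logical operators of each mode are $\mathbf Z=\operatorname{Sign}\cos(\eta\mathbf q/2)$ and $\mathbf X=\operatorname{Sign}\cos(\eta\mathbf p/2)$. Let $\mathbf N$ be the total photon number, and define $\Delta$ by $\epsilon=\eta\sinh\Delta$. A *code state* is the normalized image under $e^{-\Delta\mathbf N}$ of an ideal GKP state that encodes a bit string in the $\mathbf Z$ basis or in the $\mathbf X$ basis.

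We evolve a code state for a time $t$ and measure all modes in the encoding basis. The *logical error* is
$$P_{\rm err}(t)=\max_{\text{basis, string}}\big(1-\operatorname{Prob}[\text{the encoded string is read}]\big).$$

By Mehler's formula, the wavefunction of each mode, in either quadrature, is proportional to
$$
\sum_{x_0}\pm\exp\Big(-\frac{x_0^2\tanh\Delta}{2}-\frac{(x-x_0/\cosh\Delta)^2}{2\tanh\Delta}\Big). \tag{2}
$$
In the quadrature carrying the bit, all signs are $+$ and $x_0$ runs over the comb $2\sqrt\pi\,\mathbb Z$ or $\sqrt\pi+2\sqrt\pi\,\mathbb Z$. In the other quadrature the comb is $\sqrt\pi\,\mathbb Z$. For large $\bar N$ we have $\tanh\Delta\sim1/(2\bar N)$, and the peaks have exponentially small overlaps. We use three elementary consequences of (2).

* **(I1)** For large $\bar N$, each quadrature divided by $\sqrt{\bar N}$, and its distance to its comb multiplied by $\sqrt{\bar N}$, have uniformly sub-Gaussian tails.
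* **(I2)** $\operatorname{Tr}(\rho_0\,e^{i\xi\cdot\mathbf P/\sqrt{\bar N}})\to e^{-|\xi|^2/2}$ as $\bar N\to\infty$.
* **(I3)** $P_{\rm err}(0)\ge e^{-C(1+\bar N)}$ for all $\epsilon$. To see this, keep only the term $x_0=0$ in the positive sum.

In particular, $\bar N$ is asymptotically the mean photon number per mode.

## 2. Reduction to a classical diffusion

Fix the encoding basis. Read $\boldsymbol\Theta_j=\eta\mathbf r_j$ modulo $4\pi$ for the $n$ quadratures carrying the bits, and modulo $2\pi$ for the others. These observables commute, and they take values in a torus $\mathbb T$.

We add an envelope variable $y\approx\mathbf P/R$ and work on $\mathcal M=\mathbb T\times\mathbb R^{2n}$, with points $z=(\theta,y)$. For the moment the radius $R$ is free. Put
$$
s=2\epsilon\eta\,t,\qquad S=\frac{R^2}{\bar N},\qquad
\iota=\frac1S+\sqrt{\frac S{\bar N}},\qquad
\gamma=\begin{cases}\kappa R^{d-1}/(2\epsilon)&\text{(drift type)},\\ \kappa R^d&\text{(diffusive type)}.\end{cases}
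$$
The number $\gamma$ compares the noise at radius $R$ with the stabilization. Define $\mathcal G=\mathcal G_{\rm stab}+\gamma\,\mathcal G_{\rm noise}$ by
$$
\mathcal G_{\rm stab}=\sum_j\Big(-\sin\theta_j\,\partial_{\theta_j}-(2-\cos\theta_j)\,y_j\,\partial_{y_j}+\frac1S\,\partial_{y_j}^2\Big),
$$
$$
\mathcal G_{\rm noise}=\begin{cases}b(y)\cdot\nabla_\theta&\text{(drift type)},\\[2pt] \frac1{2S}\sum_a(\overline{\nabla J_a}\cdot\nabla_\theta)(\nabla J_a\cdot\nabla_\theta)&\text{(diffusive type)}.\end{cases}
$$

**Theorem 1.** *Assume $1\le S\le\bar N$. There is a positive operator-valued measure on $\mathcal M$ whose outcome distribution $\mu_s$, along any solution $\rho_t$ of (1), has the following properties.*

*(a) The $\theta$-marginal of $\mu_s$ is the law of $\boldsymbol\Theta$ convolved with a centered Gaussian of variance $8\pi/R+1/R^2$ per coordinate. The $y$-marginal has Fourier transform $e^{-4\pi|\xi|^2/R}\operatorname{Tr}(\rho_te^{i\xi\cdot\mathbf P/R})$.*

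*(b) Let $V$ be smooth and supported in $\{|y|\le C_0\}$. Let $m>0$ be a bounded function such that $\log m$ is $C_0S$-Lipschitz and $|\partial^\alpha V|\le C_0S^{|\alpha|}m$ for $1\le|\alpha|\le d+3$. Then*
$$
\Big|\frac d{ds}\int V\,d\mu_s-\int\mathcal GV\,d\mu_s\Big|\le C(1+\gamma)\,\iota\,S\int m\,d\mu_s, \tag{3}
$$
*where $C$ depends only on $C_0$, $n$ and $\mathcal L_{\rm noise}$.*

The proof is in Appendix A. The main term $\mathcal GV$ has size $Sm$, and the weight $m$ may vary exponentially in $S$. The error in (3) therefore remains relatively small on events of exponentially small probability.

## 3. Explicit decoherence rates

From now on we choose $R$ so that $\gamma=1$:
$$
S=\frac{R^2}{\bar N},\qquad R=\begin{cases}(2\epsilon/\kappa)^{1/(d-1)}&\text{(drift type)},\\ \kappa^{-1/d}&\text{(diffusive type)}.\end{cases} \tag{4}
$$
Consider the following control system on $\mathbb R^{4n}$:
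$$
\dot\theta_j=-\sin\theta_j+f_j(y,v),\qquad \dot y_j=-(2-\cos\theta_j)\,y_j+u_j,\qquad
\text{cost}=\frac14\int(|u|^2+|v|^2)\,ds. \tag{5}
$$
For drift type, $f=b(y)$ and there is no control $v$. For diffusive type, $f=2^{-1/2}\sum_a\operatorname{Re}(v_a\nabla J_a(y))$ with $v_a\in\mathbb C$. Controls are piecewise continuous, and paths have any finite duration.

Let $\mathcal B$ be the basin of attraction of the origin for zero controls. We define the *barrier*
$$c_*=\inf\{\text{cost of a path from }0\text{ to a point outside }\mathcal B\}.$$
It depends only on the leading terms of the noise, and not on $\epsilon$ or $\kappa$.

**Theorem 2.** *Fix $n$ and a polynomial noise of degree $d\ge2$. Then $0<c_*<\infty$, and there is $c_0>0$ with the following property. For every $\delta\in(0,c_*)$ there is $C_\delta\ge1$ such that, if $C_\delta\le S\le\bar N/C_\delta$, then with $s=2\epsilon\eta t$,*
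$$
P_{\rm err}(t)\le e^{-c_0S}+s\,e^{-(c_*-\delta)S}\qquad\text{for all }s\ge0, \tag{6}
$$
$$
P_{\rm err}(t)\ge s\,e^{-(c_*+\delta)S}\qquad\text{for }C_\delta\le s\le e^{(c_*-\delta)S}. \tag{7}
$$

The proof is in Appendix B. The lower bound counts only wrong measurement outcomes, whereas the upper bound also counts any loss of trace as an error.

Since $c_0$ does not depend on $\delta$, the term linear in $s$ dominates (6) over an exponentially long range of the times covered by (7). In this sense the logical error rate is
$$
\Gamma=\epsilon\,\exp\big(-(c_*+o(1))\,S\big),\qquad 1\ll S\ll\bar N .
$$
The condition $S\gg1$ says that the protection is strong. The condition $S\ll\bar N$ says that the noise dominates the intrinsic errors of the dissipators, whose exponent is asymptotic to $2\bar N/\pi$ by [6].

**Corollary 3.** *For one mode, with $\mathbf a=(\mathbf q+i\mathbf p)/\sqrt2$, Theorem 2 holds with the following values.*

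| Process | $\mathcal L_{\rm noise}$ | $d$ | $f$ | $S$ | $c_*$ |
|---|---|---|---|---|---|
| Quadrature noise | $\mathcal D[\mathbf q]+\mathcal D[\mathbf p]$ | 2 | $\operatorname{Re}(v_1,v_2)/\sqrt2$ | $1/(\kappa\bar N)$ | $4$ |
| Photon loss | $\mathcal D[\mathbf a]$ | 2 | $(y_2,-y_1)/2$ | $4\pi/(\kappa^2\bar N^3)$ | between $8$ and $9.6$ |
| Detuning | $-i[\mathbf N,\cdot\,]$ | 2 | $y$ | $4\pi/(\kappa^2\bar N^3)$ | $8$ |
| Dephasing | $\mathcal D[\mathbf N]$ | 4 | $y\operatorname{Re}v/\sqrt2$ | $1/(\sqrt\kappa\,\bar N)$ | given by (5) |
| Kerr effect | $-i[\mathbf N^2,\cdot\,]$ | 4 | $(y_1^2+y_2^2)\,y$ | $\big(4\pi/(\kappa^2\bar N^5)\big)^{1/3}$ | given by (5) |

The first row gives $c_*S=8\epsilon/(\kappa\eta)$, which agrees with [6] in this regime. The other rows behave differently.

*Photon loss does not follow the quadrature-noise law.* For $\bar N^{-2}\ll\kappa\ll\bar N^{-3/2}$, its exponent is smaller by a factor of order $\kappa\bar N^2$. Since $\mathcal D[\mathbf a]+\mathcal D[\mathbf a^\dagger]=\mathcal D[\mathbf q]+\mathcal D[\mathbf p]$, adding photon gain at the rate $\kappa$ increases the exponent by this unbounded factor. This is a continuous-time form of the known conversion of loss into displacement noise by amplification [18].

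*The mean-field argument gives the wrong exponent.* Replacing dephasing by quadrature noise of strength $\kappa\bar N$, as in [5], predicts an exponent of order $S^2$. Replacing the Kerr effect by a detuning of strength $\kappa\bar N$, as in [6], predicts order $S^3$. Both predictions are capped at the intrinsic order $\bar N$. The true exponent has order $S$. Thus the argument identifies the right combination of $\kappa$ and $\bar N$, but it cannot be extrapolated to very small error rates.

Theorem 2 also covers crosstalk between qubits. A beam-splitter coupling is of drift type with $d=2$, and a cross-Kerr coupling is of drift type with $d=4$.

Finally we optimize over the photon number, with no restriction on $\epsilon$.

**Corollary 4.** *Fix $n$ and a polynomial noise of degree $d\ge2$. There are $a,C>0$ such that, for all small enough $\kappa$ and all storage times $1/\kappa\le T\le\exp(a\kappa^{-1/d})$,*
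$$
\exp(-C\kappa^{-1/d})\ \le\ \inf_{\epsilon>0}\ \sup_{0\le t\le T}P_{\rm err}(t)\ \le\ \exp(-a\kappa^{-1/d}).
$$
*The upper bound is achieved with $\bar N$ of order $\kappa^{-1/d}$.*

Both corollaries are proved in Appendix C. At small photon numbers, the lower bound comes from the readout error (I3) of the code states themselves. The optimal exponent has order $\kappa^{-1/2}$ for loss and detuning, and $\kappa^{-1/4}$ for dephasing and the Kerr effect. For dephasing, the mean-field estimate would give $\kappa^{-1/3}$.

## 4. Conclusion

Adding the envelope to the torus of [6] gives a classical model that determines the logical error exponent of square GKP qubits under any polynomial noise, for $1\ll S\ll\bar N$. For $n$ qubits it replaces a Lindblad simulation by a control problem in dimension $4n$. After optimization over the photon number, the order of the exponent depends only on the degree of the noise.

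We have not determined the subexponential prefactor of the rate, nor the final relaxation after the times covered by (7). We have also not found the exact exponent at the crossover $S\asymp\bar N$, where the optimum of Corollary 4 lies. There the finite shifts in the exact formula (9) below can no longer be replaced by derivatives. Hexagonal grids are not treated.

## A. Proof of Theorem 1

Put $h=1/R$. Then
$$h\le hS=\sqrt{S/\bar N}\le1,\qquad \epsilon R=\eta hS/2,\qquad \epsilon S=\eta(hS)^2/2 .$$

### Symbols

Define
$$\operatorname{Op}\big(g(\theta)e^{i\xi\cdot y}\big)=e^{ih\xi\cdot\mathbf P/2}\,g(\boldsymbol\Theta)\,e^{ih\xi\cdot\mathbf P/2},$$
and extend this map by Fourier expansion to Schwartz functions on $\mathcal M$. For a character $g=e^{ik\cdot\theta}$ of $\mathbb T$, the right side equals $\pm e^{i(\eta k\cdot\mathbf r+h\xi\cdot\mathbf P)}$, with a sign depending only on $k$. If $V=\sum_ke^{ik\cdot\theta}V_k(y)$, the Weyl symbol of $\operatorname{Op}V$ is thus $\sum_k\pm e^{i\eta k\cdot r}V_k(h\Omega r)$. Hence $\operatorname{Op}V$ has a Schwartz kernel.

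Introduce
$$Y_j=Ry_j,\qquad D_j=\eta\,\partial_{\theta_j}-h(\Omega\nabla_y)_j,\qquad T_jV(\theta,y)=V(\theta,y+\tfrac12\eta h\,e_j).$$
The Weyl relations give
$$
\begin{aligned}
\mathbf P_j\operatorname{Op}V&=\operatorname{Op}\big((Y_j-\tfrac i2D_j)V\big),&
(\operatorname{Op}V)\mathbf P_j&=\operatorname{Op}\big((Y_j+\tfrac i2D_j)V\big),\\
e^{\pm i\boldsymbol\Theta_j}\operatorname{Op}V&=\operatorname{Op}\big(e^{\pm i\theta_j}T_j^{\mp1}V\big),&
(\operatorname{Op}V)e^{\pm i\boldsymbol\Theta_j}&=\operatorname{Op}\big(e^{\pm i\theta_j}T_j^{\pm1}V\big).
\end{aligned} \tag{8}
$$

### Exact action of the Lindbladian

Fix $j$ and omit it. Expanding the two dissipators, we find
$$
\begin{aligned}
\sum_\pm\mathcal D^*[\mathbf L_\pm](\mathbf O)={}&\mathcal A^2\sum_\pm(1\mp\epsilon\mathbf P)\big(e^{\mp i\boldsymbol\Theta}\mathbf Oe^{\pm i\boldsymbol\Theta}-\mathbf O\big)(1\mp\epsilon\mathbf P)\\
&-\mathcal A^2\epsilon^2[\mathbf P,[\mathbf P,\mathbf O]]-i\epsilon\mathcal A\,[\{\sin\boldsymbol\Theta,\mathbf P\},\mathbf O].
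\end{aligned}
$$
By (8), the corresponding operator on symbols is
$$
\begin{aligned}
&\mathcal A^2\sum_\pm\Big((1\mp\epsilon Y)^2+\tfrac14\epsilon^2D^2\Big)(T^{\pm2}-1)+\mathcal A^2\epsilon^2D^2\\
&\qquad+\epsilon\mathcal A\Big(2Y\cos\theta\,(T-T^{-1})-\sin\theta\,D\,(T+T^{-1})\Big).
\end{aligned} \tag{9}
$$
On functions of $\theta$ alone, this is the diffusion operator of [6].

For the noise, write
$$\mathcal L_{\rm noise}^*(\mathbf O)=i[\mathbf H,\mathbf O]+\tfrac12\sum_a\big(\mathbf J_a^\dagger[\mathbf O,\mathbf J_a]+[\mathbf J_a^\dagger,\mathbf O]\mathbf J_a\big).$$
Each commutator expands into terms containing some $[\mathbf P_j,\mathbf O]$. The $D_j$ commute with each other, and $[D_j,Y_k]=-\Omega_{jk}$. So the action on symbols is
$$
\sum_{1\le|\alpha|\le d}c_\alpha(Y)D^\alpha,\qquad \deg c_\alpha\le d-|\alpha|, \tag{10}
$$
with polynomials $c_\alpha$ that depend only on the noise.

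The part of total degree $d$ can be computed as if $Y$ and $D$ commuted. With $Y_\pm=Y\pm iD/2$, it is
$$
i\big(H(Y_-)-H(Y_+)\big)+\sum_a\Big(\bar J_a(Y_-)J_a(Y_+)-\tfrac12(\bar J_aJ_a)(Y_-)-\tfrac12(\bar J_aJ_a)(Y_+)\Big),
$$
where $\bar J_a$ has the conjugate coefficients of $J_a$. Its terms of orders one and two in $D$ are $b(Y)\cdot D$ and $\frac12\sum_a(\overline{\nabla J_a}\cdot D)(\nabla J_a\cdot D)$.

### The measurement

Consider the self-adjoint operators
$$\mathbf M_y=\text{const}\int e^{-|x|^2/4h}\,e^{ix\cdot(\mathbf P-Ry)}\,dx .$$
The map $V\mapsto\int\mathbf M_yV(\boldsymbol\Theta,y)\mathbf M_y\,dy$ is positive.

For $V=e^{i(k\cdot\theta+\xi\cdot y)}$, integration over $y$ forces the two integration variables to be $h\xi/2\pm x$. Their Gaussian weights multiply to $e^{-|x|^2/2h-h|\xi|^2/8}$. The product of the three operators equals $e^{ix\cdot(\eta k+h\Omega^T\xi/2)}\operatorname{Op}V$. With the constant chosen so that $1$ is mapped to the identity, the image of $V$ is therefore
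$$
\exp\Big(-\frac h8|\xi|^2-\frac h2\big|\eta k+\tfrac h2\Omega^T\xi\big|^2\Big)\operatorname{Op}V .
$$

The prefactor is the Fourier transform of a Gaussian whose covariance is at most $\nu\,\mathrm{Id}$, where $\nu=2\eta^2h=8\pi h$. By adding independent Gaussian noise to the outcome, we obtain a measurement whose distribution $\mu^\circ_s$ satisfies
$$\int V\,d\mu_s^\circ=\operatorname{Tr}\big(\rho_t\operatorname{Op}(e^{\nu\nabla^2/2}V)\big).$$
Finally, let $g_h$ be the centered Gaussian in $\theta$ of variance $h^2$, and set $\mu_s=\mu_s^\circ*g_h$. Part (a) follows.

### The error estimate

Moving $e^{\nu\nabla^2/2}$ to the left through (9) and (10) has the effect of the substitutions
$$
y_j\to y_j-\nu\,\partial_{y_j},\qquad e^{\pm i\theta_j}\to e^{\nu/2}e^{\pm i\theta_j}e^{\mp i\nu\partial_{\theta_j}}. \tag{11}
$$
Let $\widetilde{\mathcal G}$ be the sum of (9) over $j$ and $\kappa$ times (10), after these substitutions, divided by $2\epsilon\eta$. Then, exactly,
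$$\frac d{ds}\int V\,d\mu_s=\int\widetilde{\mathcal G}(V*g_h)\,d\mu_s^\circ .$$
The imaginary shifts are well defined because $V*g_h$ is entire in $\theta$. The integrand vanishes for $|y|>C_0+\eta$.

Call a complex measure $\lambda$ a *local average* if it has total mass one and $\int(1+|x|/h)\,e^{C_0|x|/h}\,|\lambda|(dx)\le C$. The hypotheses on $V$ and $m$ give
$$
|\lambda*\partial^\alpha V-\partial^\alpha V|\le C\,hS\cdot S^{|\alpha|}m,\qquad1\le|\alpha|\le d+2. \tag{12}
$$
The shifts $T_j^{\pm1}$ and the kernel $g_h$ are local averages. So is $g_h(\cdot\mp i\nu e_j)$, whose modulus is $e^{\nu^2/2h^2}g_h$, since $\nu/h$ is constant. Convolutions of boundedly many local averages are local averages.

*Stabilizing terms.* The differences $T-T^{-1}$, $T^2-T^{-2}$ and $T^2-2+T^{-2}$ are local averages of $\eta h\partial_y$, $2\eta h\partial_y$ and $\eta^2h^2\partial_y^2$, respectively. In (9), use
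$$\sum_\pm(1\mp\epsilon Y)^2(T^{\pm2}-1)=(1+\epsilon^2Y^2)(T^2-2+T^{-2})-2\epsilon Y(T^2-T^{-2}).$$
After division by $2\epsilon\eta$, this term gives $S^{-1}\partial_y^2-2y\,\partial_y$. The second line of (9) gives $y\cos\theta\,\partial_y-\sin\theta\,\partial_\theta$. Summed over $j$, these terms form $\mathcal G_{\rm stab}$.

Every correction is $O(hS\cdot Sm)$. For the local averages this is (12). The other corrections each contain an additional factor $\nu\partial_y$, $\nu$, $h$, $\mathcal A-1$, $(\epsilon R)^2$ or $\epsilon S$. Since a derivative costs a factor $S$, all of these are $O(hS)$.

*Noise terms.* Take a term of (10) with $|\alpha|=k$ and a homogeneous coefficient of degree $d-k-l$. Its contribution is at most $C(\kappa/\epsilon)R^{d-k-l}S^km$, that is,
$$
C\gamma Sm\,(hS)^{k-1}h^l\quad\text{(drift type)},\qquad C\gamma Sm\,(hS)^{k-2}h^l\quad\text{(diffusive type)}.
$$
For drift type, all terms other than $(k,l)=(1,0)$ are $O(\gamma\iota Sm)$. For diffusive type that term vanishes, the terms with $k=1$ and $l\ge1$ are $O(\gamma m)$, and only $(k,l)=(2,0)$ survives. In the surviving term we may replace $D$ by $\eta\nabla_\theta$ and omit both (11) and $g_h$, with error $O(\gamma\iota Sm)$. This gives $\gamma\mathcal G_{\rm noise}V$.

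We have shown that $|\widetilde{\mathcal G}(V*g_h)-\mathcal GV|\le C(1+\gamma)\iota Sm$. The same bound holds for $|(\mathcal GV)*g_h-\mathcal GV|$, and $m\le C\,m*g_h$. Integrating against $\mu_s^\circ$ proves (3). ∎

## B. Proof of Theorem 2

All coefficients of $\mathcal G$ are $2\pi$-periodic in $\theta$, so we may assume that the encoded string corresponds to $\theta=0$. Write (5) as $\dot z=F(z)+G(z)\omega$, where $\omega=(u,v)$ is regarded as a real vector. Then $\mathcal G=F\cdot\nabla+S^{-1}\operatorname{Tr}(GG^T\nabla^2)$. Define
$$
\mathcal H(z,\zeta)=F\cdot\zeta+|G^T\zeta|^2=\max_\omega\big[\zeta\cdot(F+G\omega)-\tfrac14|\omega|^2\big].
$$
For a fixed smooth function $\varphi$ that is constant outside a compact set,
$$\mathcal Ge^{S\varphi}=Se^{S\varphi}\big(\mathcal H(z,\nabla\varphi)+O(1/S)\big).$$

Estimates on $\mu_s$ below hold once $\iota$ is small enough, uniformly in $s$, and $o(1)$ refers to $\iota\to0$. We write $B_r(z)$ for a ball. By (I1) and Theorem 1(a),
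$$
1-\mu_0(B_r(0))\le Ce^{-r^2S/C}. \tag{13}
$$

### The control problem

We use two Lyapunov functions.

The matrix $F'(0)$ is block triangular, with all eigenvalues equal to $-1$. Let $Q$ be a strict quadratic Lyapunov function for it. After multiplying $Q$ by a small constant, we can choose $c_1>0$ such that $\{Q\le2c_1\}\subset\mathcal B\cap B_1(0)$ and $\mathcal H(z,\nabla Q)\le0$ on this set. There $\dot Q\le|\omega|^2/4$ along controlled paths, so $c_*\ge2c_1>0$.

Let $\Phi_s$ be the uncontrolled flow. For a compact set $K\subset\mathcal B$, choose $T$ with $|\Phi_Tz|\le|z|/2$ on $K$. Then $\Lambda(z)=\int_0^T|\Phi_sz|^2ds$ satisfies
$$
F\cdot\nabla\Lambda\le-\tfrac12|z|^2,\qquad|\nabla\Lambda|\le C|z|\qquad\text{on }K. \tag{14}
$$

**Lemma 5.** *The barrier $c_*$ is finite, and the following hold.*

*(i) For each $\delta>0$, some path from $0$ of cost less than $c_*+\delta$ ends in $w+\mathcal B$, where $w\in2\pi\mathbb Z^{2n}\times\{0\}$ has a coordinate equal to $\pm2\pi$.*

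*(ii) Let $\ell<c_*$ and let $\beta>0$ be small enough. Consider the system $\dot z=F+G\omega+\beta\omega'$, with $\omega'\in\mathbb R^{4n}$ and cost $\frac14\int(|\omega|^2+|\omega'|^2)$. Its paths from $0$ of cost at most $\ell$ stay in a fixed compact subset of $\mathcal B$.*

*Proof.* Without control, $|y(s)|\le e^{-s}|y(0)|$ and $\dot\theta_j=-\sin\theta_j+o(1)$ as $s\to\infty$. Every uncontrolled trajectory thus converges to a point of $\pi\mathbb Z^{2n}\times\{0\}$.

Choose $r_0$ such that $|b|<1$ for $|y|\le r_0$. The sets $\{|y|\le r_0,\ \pm\theta_j\ge3\pi/2\}$ are forward invariant, so they do not meet $\mathcal B$. A trajectory with $|y(0)|\le C$ reaches $|y|\le r_0$ in bounded time and at bounded speed. Hence $\mathcal B\cap\{|y|\le C\}$ is bounded.

The control $u$ lets us prescribe $y(s)$ freely, and $f$ is nonzero and homogeneous of positive degree in $(y,v)$. Holding $(y,v)$ at a value with $|f_j|>1$ sends $\theta_j$ to infinity. Thus $c_*<\infty$.

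*Claim.* If $z\in\partial\mathcal B$ is a limit of points reachable from $0$, then a control of arbitrarily small cost steers a neighborhood of $z$ into some $w+\mathcal B$, with $w$ as in (i).

The uncontrolled trajectory of $z$ converges to a point $(\theta^*,0)\in\partial\mathcal B$. By the above, $\theta^*$ is a nonzero element of $\{0,\pm\pi\}^{2n}$. Suppose $\theta_j^*=\pi$, the other sign being similar. Positive values of $\theta_j$ are reachable, so $f_j(y^\circ,v^\circ)>0$ for some $(y^\circ,v^\circ)$.

Starting from $(\theta^*,0)$, apply the pulse $(y,v)=\lambda\sin^2(\pi s)\,(y^\circ,v^\circ)$ for $0\le s\le1$, with $\lambda>0$ small. It costs $O(\lambda^2)$ and ends with $y=0$ and $\theta_j\in(\pi,3\pi)$. Any other coordinate still equal to $\pm\pi$ can be moved off that value by a further, smaller pulse. The final point lies in the open set $w+\mathcal B$, with $w_j=2\pi$. By continuity, a long wait followed by the same controls works for all points near $z$. This proves the claim.

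Applying the claim at the first exit point of a nearly optimal path gives (i).

For (ii), consider first the original system. Since $\frac d{ds}|y|^2\le|u|^2/2$, the points reachable at cost at most $\ell$ satisfy $|y|^2\le2\ell$. They lie in $\mathcal B$, so they form a bounded set. By the claim, its closure $K$ does not meet $\partial\mathcal B$.

Now let $z$ be a path of the enlarged system, and let $\tilde z$ be the path of the original system with the same $\omega$. It stays in $K$. By (14), $\frac d{ds}\Lambda(\tilde z)\le-|\tilde z|^2/4+C|\omega|^2$, so $\int|\tilde z|^2ds\le C$, whatever the duration. The difference $x=z-\tilde z$ satisfies
$$\dot x=F'(0)x+O\big((|\tilde z|+|x|+|\omega|)\,|x|\big)+\beta\omega' .$$
As long as $|x|$ is small, this gives
$$\tfrac d{ds}Q(x)\le C(|\tilde z|^2+|\omega|^2)\,Q(x)+C\beta^2|\omega'|^2 .$$
Grönwall's lemma yields $|x|\le C\beta$ at all times. ∎

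Call $U$ a *subsolution* if it is Lipschitz, constant outside a compact subset of $\mathcal B$, and satisfies $\mathcal H(z,\nabla U)\le0$ almost everywhere.

**Lemma 6.** *Let $U$ be a subsolution, let $K\subset\mathcal B\setminus\{0\}$ be compact, and let $\delta>0$. There is a smooth $\varphi$, constant outside a compact subset of $\mathcal B$, with $|\varphi-U|\le\delta$ everywhere and $\mathcal H(z,\nabla\varphi)<0$ on $K$.*

*Proof.* Take $\Lambda$ satisfying (14) near $K$, and cut it off to have compact support in $\mathcal B$. Put $U_\lambda=(1-\lambda)U+\lambda^2\Lambda$ with $\lambda>0$ small. By convexity, almost everywhere near $K$,
$$\mathcal H(z,\nabla U_\lambda)\le\lambda\,\mathcal H(z,\lambda\nabla\Lambda)\le-\lambda^2|z|^2/4 .$$
By Jensen's inequality and the continuity of $\mathcal H$ in $z$, a sufficiently fine mollification keeps a strict inequality on $K$. ∎

The translates of $\mathcal B$ by $2\pi\mathbb Z^{2n}\times\{0\}$ are disjoint. We can therefore regard such a $\varphi$ as a smooth function on $\mathcal M$, extended by its constant value.

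### Following a path

**Lemma 7.** *Let $z(\tau)$, $0\le\tau\le T$, be a controlled path of cost $I$, and let $\delta,r,L>0$. There is $r'>0$ such that, for small $\iota$ and all $s\ge0$,*
$$\mu_{s+T}\big(B_r(z(T))\big)\ge e^{-(I+\delta)S}\,\mu_s\big(B_{r'}(z(0))\big)-e^{-LS}.$$

*Proof.* We may assume $r\le1$. Take a smooth $E:\mathcal M\to[0,1]$ that equals $|x|^2$ near $0$, is positive elsewhere, and equals $1$ outside $B_r(0)$. Then $|x|\,|\nabla E|\le CE$. Put
$$\varphi_\tau(z)=-M(\tau)\,E(z-z(\tau)),\qquad M(\tau)=(L+1)\,e^{k(T-\tau)} .$$
Use the control $\omega(\tau)$ of the path in the maximum that defines $\mathcal H$. For $k$ large enough,
$$
\partial_\tau\varphi+\mathcal H(z,\nabla\varphi)\ge kME-CM|\nabla E|\,|z-z(\tau)|-\tfrac14|\omega|^2\ge-\tfrac14|\omega|^2 .
$$
Apply (3) to $V_\tau=e^{S\varphi_\tau}-e^{-SM(\tau)}$, with $m=e^{S\varphi_\tau}$. The function $X(\tau)=\int V_\tau\,d\mu_{s+\tau}$ satisfies
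$$\dot X\ge-S\big(\tfrac14|\omega|^2+o(1)\big)X-CSe^{-(L+1)S}.$$
We have $0\le V_T\le\mathbf 1_{B_r(z(T))}$. For small $r'$, we also have $V_0\ge\frac12e^{-\delta S/2}$ on $B_{r'}(z(0))$. Integrating the inequality gives the result. ∎

### The flux inequality

Let $0<\delta<c_1/16$. Take $\beta$ from Lemma 5(ii) with $\ell=c_*-\delta$. Let $U_\beta(z)$ be the infimum of the cost from $0$ to $z$ in the enlarged system. It is locally Lipschitz, because $\omega'$ allows motion along any segment. Extending paths by short constant controls shows that $\mathcal H(z,\nabla U_\beta)\le0$ wherever $U_\beta$ is differentiable. Hence
$$U=\min\big(U_\beta,\ \ c_*-2c_1+Q,\ \ c_*-\delta\big)$$
is a subsolution with $U(0)=0$. The middle function can be active only where $Q<2c_1$. Its role is to control the initial state.

Apply Lemma 6 with $K=\{\delta\le U\le c_*-2\delta\}$. The resulting $\varphi$ has these properties:

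* $\varphi(0)\le\delta$, and $\varphi\le c_*-c_1+\delta$ on $\{Q\le c_1\}$;
* $K_1=\{\varphi\le c_*-3\delta\}$ is a compact subset of $\mathcal B$;
* $\mathcal H(z,\nabla\varphi)<0$ on $\{2\delta\le\varphi\le c_*-3\delta\}$.

Let $L=2c_*+1$ and $\mathcal I=[c_*-6\delta,c_*-5\delta]$. Choose a smooth $\psi\le0$ on $\mathbb R$ with $\psi'\le1$ such that
$$
\psi(x)=x-c_*+7\delta\ \text{ for }x\le c_*-8\delta,\qquad\psi=0\ \text{ on }\mathcal I,\qquad\psi(x)=-L\ \text{ for }x\ge c_*-4\delta .
$$
Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ for $x\le c_*-4\delta$ and to $0$ for $x\ge c_*-3\delta$. Define
$$
V(z)=\frac1Z\int_{\varphi(z)}^\infty\chi\,e^{S\psi}\,dx,\qquad Z=\int_{\mathbb R}\chi\,e^{S\psi}\,dx\in[\delta,C].
$$
Then $0\le V\le\mathbf 1_{K_1}$ and $1-V\le Ce^{S(\varphi-c_*+7\delta)}$.

Theorem 1(b) applies with $m=e^{S\psi(\varphi)}/S$, and its error term is $o(1)\int e^{S\psi(\varphi)}d\mu_s$. Where $\varphi\le c_*-4\delta$,
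$$
\mathcal GV=-\frac{e^{S\psi(\varphi)}}Z\Big(F\cdot\nabla\varphi+\psi'(\varphi)\,|G^T\nabla\varphi|^2+O(1/S)\Big).
$$
Since $\psi'\le1$, the bracket is at most a negative constant on $\{2\delta\le\varphi\le c_*-4\delta\}$. On that set the main term absorbs the error. Elsewhere we use $|\mathcal GV|\le Ce^{S\psi(\varphi)}$. We obtain, for some $a>0$,
$$
\frac d{ds}\int V\,d\mu_s\ \ge\ a\,\mu_s(\varphi\in\mathcal I)-Ce^{-(c_*-9\delta)S}\mu_s(\varphi<2\delta)-Ce^{-LS}. \tag{15}
$$
By periodicity, (15) also holds for the translates of $V$ and $\varphi$ by any $w\in2\pi\mathbb Z^{2n}\times\{0\}$.

### Proof of the upper bound (6)

On $\{Q\le c_1\}$ we have $1-V\le Ce^{-c_1S/2}$. With (13), this gives $1-\int V\,d\mu_0\le e^{-c_2S}$, where $c_2>0$ does not depend on $\delta$. Integrating (15), we get
$$
1-\mu_s(K_1)\le e^{-c_2S}+Cs\,e^{-(c_*-9\delta)S}. \tag{16}
$$

Next we show that the mass in $K_1$ stays near the origin. Fix $r\in(0,1]$, and choose $\ell\in(0,c_1]$ with $\{Q\le\ell\}\subset B_r(0)$. Apply Lemma 6 to the subsolution $\min(Q,\ell)$ and the set $K_2=K_1\cap\{Q\ge\ell/2\}$, and call the result $\varphi_0$. Put $m=e^{S(\varphi_0-\ell)}$ and $W=\chi_1m$, where $\chi_1\in C_c^\infty(\mathcal B;[0,1])$ equals $1$ near $K_1$.

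On $K_2$ we have $\mathcal GW+o(1)Sm\le-W$. Moreover $m\le e^{\delta S}$ everywhere, and $m\le e^{(\delta-\ell/2)S}$ on $\{Q<\ell/2\}$. Thus (3) gives
$$
\frac d{ds}\int W\,d\mu_s\le-\int W\,d\mu_s+CSe^{\delta S}\big(e^{-\ell S/2}+1-\mu_s(K_1)\big).
$$
Initially, $\int W\,d\mu_0\le e^{\delta S}\big(e^{-\ell S/2}+1-\mu_0(Q<\ell/2)\big)$. Also $W\ge e^{-\delta S}$ on $K_1\setminus B_r(0)$. Using (13) and (16), we conclude that
$$
1-\mu_s(B_r(0))\le CSe^{2\delta S}\big(e^{-c'S}+s\,e^{-(c_*-9\delta)S}\big),
$$
where $c'>0$ depends on $r$ but not on $\delta$.

Since $\delta$ is arbitrarily small, we can restate this as follows. For each $r$ there is $c(r)>0$ such that, for every $\delta>0$ and all small enough $\iota$,
$$
1-\mu_s(B_r(0))\le e^{-c(r)S}+s\,e^{-(c_*-\delta)S}\qquad\text{for all }s\ge0. \tag{17}
$$

The encoded string is read when all the coordinates of $\boldsymbol\Theta$ that carry bits lie in $(-\pi,\pi)$. By Theorem 1(a), this has probability at least $\mu_s(B_1(0))-Ce^{-R/C}$. Since $R/S\to\infty$, (6) follows with $c_0=c(1)/2$.

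### Proof of the lower bound (7)

Write $\delta_0$ for the tolerance in the theorem, and take $\delta<\min(\delta_0/20,c_1/16)$ in the construction above. Take the path and the point $w$ from Lemma 5(i). Choose the encoding basis so that a coordinate with $w_j=\pm2\pi$ is read modulo $4\pi$. Then $w\ne0$ in $\mathcal M$. Let $V^w$ and $\varphi^w$ be the translates of $V$ and $\varphi$ by $w$.

At the origin, $\varphi^w>c_*-3\delta$. The path, continued without control, reaches $\{\varphi^w<2\delta\}$. Stop it at a time $T$ when $\varphi^w$ is in the interior of $\mathcal I$.

By (17), any fixed ball around $0$ has mass at least $1/2$ for $s\le s_1:=e^{(c_*-\delta_0)S}$. Lemma 7 therefore gives
$$\mu_s(\varphi^w\in\mathcal I)\ge e^{-(c_*+3\delta)S}\qquad\text{for }T\le s\le s_1 .$$
Put $X(s)=\int V^w\,d\mu_s$. Since $V^w\ge1/2$ on $\{\varphi^w<2\delta\}$, inequality (15) gives
$$\dot X\ge e^{-(c_*+4\delta)S}-Ce^{-(c_*-9\delta)S}X\qquad\text{on }[T,s_1].$$
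Because $s_1e^{-(c_*-9\delta)S}\to0$, it follows that on this interval
$$\mu_s(w+K_1)\ge X(s)\ge\tfrac12(s-T)\,e^{-(c_*+4\delta)S}.$$

The uncontrolled flow maps the compact set $w+K_1$ into $B_{1/2}(w)$ at some time $T'$. Apply Lemma 7 to these paths of zero cost, and cover $w+K_1$ by finitely many of their initial balls. We get
$$\mu_{s+T'}(B_1(w))\ge C^{-1}e^{-\delta S}\mu_s(w+K_1)-e^{-LS}.$$
Hence $\mu_s(B_1(w))\ge s\,e^{-(c_*+6\delta)S}$ for $2(T+T')+1\le s\le s_1$.

By Theorem 1(a), the probability of reading a wrong string is at least $\mu_s(B_1(w))-Ce^{-R/C}$. Since $R/S\to\infty$, this proves (7). ∎

## C. Proof of Corollaries 3 and 4

### Corollary 3

The expressions for $f$ and $S$ follow from their definitions. It remains to evaluate the barriers.

For the lower bounds, take a path that leaves $\mathcal B$ and continue it without control. Some coordinate $\theta=\theta_j$ reaches $\pm\pi$, possibly in infinite time. Integrating up to that time gives
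$$\int(\dot\theta+\sin\theta)^2ds\ge4\int\dot\theta\sin\theta\,ds=8. \tag{18}$$
For the upper bounds we use infinite paths from the origin to the saddle at $\theta=\pi$. In each case the subsystem involved has a controllable linearization at both endpoints. The path can therefore be made finite with arbitrarily small extra cost.

*Quadrature noise.* The cost is at least $\frac12\int(\dot\theta+\sin\theta)^2\ge4$, with equality for $\dot\theta=\sin\theta$.

*Detuning.* The two pairs $(\theta_j,y_j)$ decouple. For one pair, let $U=y^2-2y\sin\theta+4(1-\cos\theta)$. Using $\dot\theta=y-\sin\theta$, we find
$$\dot U=2u\dot\theta-4\dot\theta^2\le u^2/4 .$$
Since $U(0,0)=0$ and $U(\pm\pi,y)\ge8$, we get $c_*\ge8$. The path $\dot\theta=\sin\theta$, $y=2\sin\theta$, $u=4\sin\theta$ has cost $8$.

*Photon loss.* By symmetry take $j=1$, so that $y_2=2(\dot\theta_1+\sin\theta_1)$. The function $y_2$ vanishes at both ends of the continued path. Hence $\int u_2y_2=\int(2-\cos\theta_2)y_2^2\ge\int y_2^2$, and so $\int u_2^2\ge\int y_2^2$. With (18), this gives $c_*\ge8$.

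For the upper bound, take $\theta_2=y_1=0$ and $\dot\theta_1=\lambda\sin\theta_1$. Then $u_2=2(1+\lambda)(1+\lambda\cos\theta_1)\sin\theta_1$, and the cost is $(1+\lambda)^2(2+2\lambda^2/3)/\lambda$. At $\lambda=3/5$ this is less than $9.6$. ∎

### Corollary 4

Let $C_1$ be the constant $C_\delta$ of Theorem 2 for $\delta=c_*/2$. By (4),
$$
\kappa=\eta\,\bar N^{-(d+1)/2}S^{-(d-1)/2}\quad\text{(drift type)},\qquad\kappa=(\bar NS)^{-d/2}\quad\text{(diffusive type)}. \tag{19}
$$
Choose $\epsilon$ so that $S=\bar N/C_1$. Both $S$ and $\bar N$ are then of order $\kappa^{-1/d}$, and (6) gives the upper bound for small enough $a$.

For the lower bound, (19) shows that $\min(S,\bar N)\le C\kappa^{-1/d}$ for every $\epsilon$. We distinguish three cases.

*Case $S\ge\bar N/C_1$.* Here $\bar N\le C\kappa^{-1/d}$, and (I3) gives the bound.

*Case $C_1\le S\le\bar N/C_1$.* Apply (7) at $s=C_1$. The corresponding time is at most $1/\kappa$, because (4) gives $2\epsilon\eta/\kappa\ge S\ge C_1$.

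*Case $S<C_1$.* By (19), $\bar N\to\infty$ uniformly as $\kappa\to0$. We show that the error exceeds a positive constant at some time $t\le1/\kappa$.

Drop the normalization (4), and use Theorem 1 with a larger radius, for which $S$ is a large constant. Then $\gamma\ge(S/C_1)^{1/2}$. We have $|\mathcal G_{\rm stab}V|\le CSm$. In the time variable $\gamma s$, estimate (3) thus holds for the generator $\mathcal G_{\rm noise}$ alone, with relative error $O(\iota+1/\gamma)$. This is all that the proof of Lemma 7 uses. The lemma therefore applies to the system $\dot\theta=f(y,v)$, $\dot y=0$.

Choose $(y^\circ,v^\circ)$ and $j$ with $f_j(y^\circ,v^\circ)\ne0$, and the basis in which $\theta_j$ carries a bit. The constant control $v^\circ$ takes $(0,y^\circ)$ to a point with $\theta_j=\pm2\pi$, in a fixed time $T_0$ and at a fixed cost $I$. Apply Lemma 7 with $\delta=r=1$ and $L=I+|y^\circ|^2+3$.

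By (I1), (I2) and Theorem 1(a), $\mu_0$ converges weakly as $\bar N\to\infty$. Its limit is the product of the point mass at $\theta=0$ and a centered Gaussian in $y$ of variance $1/S$. Fix $S$ large, and then take $\kappa$ small. The initial ball of Lemma 7 then has mass at least $e^{-(|y^\circ|^2+1)S}$. Consequently, at time $t=T_0/(2\epsilon\eta\gamma)$,
$$P_{\rm err}(t)\ge e^{-(L-1)S}-e^{-LS}-Ce^{-R/C}\ge e^{-LS}.$$
The right side is a positive constant, and $t\le T_0/(\kappa S)\le1/\kappa$. ∎
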